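\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}

\newcommand\vertexset{{\mathscr V}}
\newcommand\edgeset{{\mathscr E}}
\newcommand\leavesset{{\mathscr L}}
\newcommand\potentials{{\mathscr W}}
\DeclareMathOperator{\parent}{pa}
\DeclareMathOperator{\wt}{wt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Note on Normalizing String-Valued Factor Graphs:\\ One Transition at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The likelihood of unaligned sequences on a phylogeny is the normalizer of a factor graph made of weighted automata and transducers. Bouchard-C\^ot\'e gave the running time $O((cN)^L)$ for computing it on star and perfect binary trees, when the $L$ leaves carry sparse triangular automata with $N$ states and the edges carry transducers with $c$ states. We give a short proof of this bound for every fixed tree and arbitrary transducers of fixed size. Each machine gets a one-symbol buffer, and the last machine with a nonempty buffer makes the next transition. This rule turns the normalizer into a sum over the walks of a sparse graph with small strongly connected components. The proof needs no products of machines, epsilon removal, normal forms or convergence hypotheses. We also track the dependence on $L$. For the TKF91 model on star and perfect binary trees the time is $L^{O(1)}N^L$, which is $O((2N)^L)$ uniformly in $L$ and $N$.
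\end{abstract}

{\bf keywords} indel, statistical alignment, TKF91, weighted transducers, factor graphs, phylogenetics

\section{Introduction}\label{sec:introduction}

When a model of evolution includes insertions and deletions, a phylogeny can be scored from sequences that have not been aligned. The score is an infinite sum, because the ancestral sequences can have any length. For the TKF91 model \cite{TKF}, this sum was reduced to a finite recursion on star trees in \cite{SteelHein} and on binary trees in \cite{Hein,HJP}. Lunter et al.\ \cite{Lunter} then used an inclusion--exclusion argument to reach the time $O((2N)^L)$ for $L$ sequences of length $N$ on an arbitrary phylogeny.

Bouchard-C\^ot\'e \cite[Proposition~7]{BC} stated a version that does not depend on the model. The edges may carry any transducers with $c$ states, the leaves may carry triangular automata with $N$ states, and the time on a star or perfect binary tree is $O((cN)^L)$. The argument eliminates the nodes of the factor graph in turn. It uses five propositions about operations on matrices, four further lemmas, and an induction on the depth.

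We prove this bound without eliminating anything. All the machines are run together under one scheduling rule, and one invariant shows that the rule produces each term of the sum exactly once (Lemma~\ref{lem:runs}). The running time then follows by counting (Proposition~\ref{prop:main}). Together with a standard lemma on path sums, whose proof we include, this is the whole argument. In particular we do not use \cite[Lemma~11]{BC}, which fails for general transducers.

The statement in \cite{BC} leaves two conventions implicit: its proof takes the leaf automata to have $O(N)$ arcs, and the constant it hides depends on $L$ and $c$. Proposition~\ref{prop:main} contains the full statement under these conventions. For arbitrary transducers we do not claim the bound with a constant independent of $L$. Section~\ref{sec:growing} gives bounds that are uniform in $L$, including $O((2N)^L)$ for TKF91. Section~\ref{sec:conventions} shows what goes wrong if the conventions are dropped.

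The ingredients have precedents. Holmes \cite{Holmes} builds a composite machine on a tree by ranking the branch transducers so as to fix the order of events. Westesson et al.\ \cite{Westesson} develop this approach with a normal form having seven types of states and separate constructions for composition and intersection, and they also state the bound $O((cN)^L)$. Selecting one interleaving of several paths is the purpose of the epsilon filters used in transducer composition \cite{PereiraRiley,Mohri}, and machines linked by buffers are familiar from Kahn's process networks \cite{Kahn}. Our construction is closest to that of Holmes and to the \emph{nodding product} of Chistikov and Rino \cite{CR}. The latter intersects $L$ unweighted automata with $N$ states and $m$ arcs by moving them one at a time, and has size $O(mN^{L-1})$. What we add is that a single rule of this kind handles weights, empty emissions, composition and branching together, with a very short correctness proof.

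\section{Formal description of the problem}\label{sec:problem}

\subsection{Notation}

Let $\Sigma$ be a finite alphabet, and let $(\vertexset,\edgeset)$ be a tree with root $\Omega$ and a set $\leavesset$ of $L$ leaves. A \emph{string-valued factor graph} (SFG) on this tree is a family $\potentials$ of non-negative functions of strings, called \emph{potentials}. There is a unary potential $w_\Omega$ at the root, a binary potential $w_{v,v'}$ on each edge, and a unary potential $w_v$ at each leaf. The \emph{normalizer} is
\begin{equation}\label{eq:Z}
Z=\sum_{(s_v)\in(\Sigma^*)^{\vertexset}} w_\Omega(s_\Omega)
\prod_{(v\to v')\in\edgeset} w_{v,v'}(s_v,s_{v'})
\prod_{v\in\leavesset} w_v(s_v).
\end{equation}
All sums are taken in $[0,\infty]$, with $0\cdot\infty=0$, so they can be rearranged freely.

The potentials themselves form a tree with root $w_\Omega$. If $w=w_{v,v'}$ or $w=w_v$, its parent $\parent(w)$ is the potential of the edge entering $v$, or $w_\Omega$ when $v=\Omega$.

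\subsection{Weighted automata and transducers}

Each potential is given by a machine with finitely many states, one of which is the start state. Its \emph{size} is the number of states. Each arc has a positive weight and a label $(a,b)$ with $a,b\in\Sigma\cup\{\epsilon\}$, where $\epsilon$ is the empty string. The arc \emph{reads} $a$ and \emph{writes} $b$. Parallel arcs have different labels. Arcs of the root potential read $\epsilon$, and arcs of leaf potentials write $\epsilon$.

To mark the end of a string, machines also have \emph{closing arcs}, labelled $(\#,\#)$ for a new symbol $\#$. A machine with a stop state, as in \cite{BC}, is put in this form by adding a closing loop of weight one at that state. A path is \emph{complete} if it begins at the start state and ends with its first closing arc. Its weight $\wt(p)$ is the product of the weights of its arcs. The value of a potential at $(s,s')$ is the total weight of the complete paths that read $s\#$ and write $s'\#$. Here $s$ is empty for the root potential and $s'$ is empty for a leaf potential.

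A \emph{derivation} is a family of complete paths $(p_w)_{w\in\potentials}$ such that, for each $w\ne w_\Omega$, the path $p_w$ reads the string written by $p_{\parent(w)}$. Expanding the factors of Equation~(\ref{eq:Z}) gives
\begin{equation}\label{eq:derivations}
Z=\sum_{\text{derivations }(p_w)}\ \prod_{w\in\potentials}\wt(p_w).
\end{equation}

\noindent{\bf Problem description:} Given the machines, compute $Z$. Arithmetic operations, comparisons and array accesses have unit cost. Unless stated otherwise, $|\Sigma|$ and the size of $w_\Omega$ are constants.

\section{Background}\label{sec:background}

We need one standard fact about weighted graphs \cite{Lehmann,Mohri}.

\begin{lemma}\label{lem:walks}
Consider a directed multigraph with $n$ vertices and $e$ positively weighted arcs, whose strongly connected components have at most $h$ vertices each. Given a set $F$ of vertices, the total weight $z(u)\in[0,\infty]$ of the walks from $u$ to $F$ can be computed for all $u$ in time $O(nh^2+e)$.
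\end{lemma}

\begin{proof}
Depth-first search lists the components in reverse topological order in time $O(n+e)$ \cite{Tarjan}. Process them in that order. If the component $C$ has weight matrix $A$, then splitting each walk where it ends in $C$ or leaves $C$ gives
\[
z|_C=\Big(I+\sum_{j\ge1}A^j\Big)y,\qquad
y(u)=\mathbf 1[u\in F]+\sum_{u\to u',\ u'\notin C}\wt(u\to u')\,z(u'),
\]
and the values $z(u')$ are already known. Number the vertices of $C$, put $A_0=A$, and set
\[
A_t(i,j)=A_{t-1}(i,j)+A_{t-1}(i,t)\,A_{t-1}(t,t)^*\,A_{t-1}(t,j),
\]
where $a^*=1/(1-a)$ for $a<1$ and $a^*=\infty$ otherwise. Cutting walks at their interior visits to $t$ shows that $A_t(i,j)$ is the weight of the nonempty walks in $C$ from $i$ to $j$ whose interior vertices are at most $t$. So $\sum_{j\ge1}A^j=A_{|C|}$ is found in time $O(|C|^3)$. Finally, $\sum_C|C|^3\le nh^2$.
\end{proof}

\section{Configurations}\label{sec:configurations}

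List the potentials in depth-first order, each parent before its children. A \emph{configuration} gives each potential $w$ a current state and a \emph{buffer} $x_w\in\Sigma\cup\{\#,\epsilon\}$. In the \emph{initial} configuration, all machines are in their start states, the buffer of $w_\Omega$ holds $\#$, and the other buffers are empty. A configuration is \emph{final} if all its buffers are empty. Otherwise, the last potential with a nonempty buffer is \emph{active}, and a \emph{move} is made as follows.

\begin{quote}
The active potential $w$ follows an arc from its current state that reads either $\epsilon$ or $x_w$. If the arc reads $x_w$, the buffer of $w$ is emptied. If the arc writes a symbol, that symbol is put in the buffer of every child of $w$.
\end{quote}

A move has the weight of the arc followed. Let $G$ be the multigraph whose vertices are the configurations reachable from the initial one, and whose arcs are the moves. A \emph{run} is a walk in $G$ from the initial configuration to a final one.

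\begin{lemma}\label{lem:runs}
Recording the arcs followed by each potential is a weight-preserving bijection from runs to derivations. Hence $Z$ is the total weight of the runs.
\end{lemma}

\begin{proof}
Give $w_\Omega$ a fictitious parent that has written $\#$. Along any walk from the initial configuration, every $w\in\potentials$ satisfies
\begin{equation}\label{eq:invariant}
\big(\text{string written so far by }\parent(w)\big)
=\big(\text{string read so far by }w\big)\,x_w.
\end{equation}
This holds initially. Each move preserves it, because the children of the active potential come after it and therefore have empty buffers.

An arc writes $\#$ exactly when it reads $\#$. By (\ref{eq:invariant}) and induction from the root downwards, it follows that no potential moves again after a closing arc, and that in a final configuration every potential has followed a closing arc. So a run records complete paths, and by (\ref{eq:invariant}) they form a derivation. The weights clearly agree.

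Conversely, fix a derivation $(p_w)$. In a run that records it, the active potential $w$ must always follow the first unused arc of $p_w$, so there is at most one such run. This prescription never gets stuck: by (\ref{eq:invariant}), $x_w$ is the next symbol that $p_w$ reads, so $p_w$ has a first unused arc, and that arc reads $\epsilon$ or $x_w$. Since the paths are finite, a final configuration is reached. Every potential has then followed its closing arc, so the whole derivation has been recorded. The last assertion follows from Equation~(\ref{eq:derivations}).
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

Throughout this section, the binary potentials have size at most $c$. The leaf potentials have size at most $N$ and at most $m$ arcs each, where $m\ge N$. We first prove the main result, and then study its dependence on $L$.

\subsection{Triangular SFGs}\label{sec:triangular}

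\begin{definition}[\cite{BC}]
A machine is \emph{triangular} if its states can be numbered so that no arc leads to a smaller state. An SFG is triangular if its leaf potentials are.
\end{definition}

Loops and arcs reading $\epsilon$ are allowed at the leaves, and nothing is required of the other potentials. The indicator of an observed string of length less than $N$ is triangular, with at most $N$ arcs.

\begin{proposition}\label{prop:main}
Fix $c$ and a tree with $L$ leaves, for example a star or a perfect binary tree. The normalizer of a triangular SFG on this tree can be computed in time $O(mN^{L-1})$. In particular, for $m=O(N)$ the time is $O((cN)^L)$.
\end{proposition}

\begin{proof}
Call the tuple of states of the leaf potentials the \emph{position} of a configuration. Let $k$ be the largest number of vertices of $G$ with the same position, and let $h$ be the largest size of a strongly connected component. No move decreases the state of a leaf potential, so the position is constant on each component, and $h\le k$.

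The graph $G$ has at most $kN^L$ vertices. Where the active potential is not a leaf potential, there are $O(1)$ arcs to try. Each of the at most $Lm$ arcs of leaf potentials is tried at no more than $kN^{L-1}$ vertices, since it fixes one coordinate of the position. So a search from the initial configuration builds $G$ by trying $O(kLmN^{L-1})$ arcs. Each attempt costs $O(|\potentials|)$ if configurations are stored in a trie, position first. By Lemmas~\ref{lem:walks} and~\ref{lem:runs}, we obtain $Z$ in time
\begin{equation}\label{eq:time}
O\big(|\potentials|^2\,k\,h^2\,mN^{L-1}\big),
\end{equation}
with a constant that does not depend on the tree. It remains to note that $k=O\big(c^{|\edgeset|}(|\Sigma|+2)^{|\potentials|}\big)$ is bounded independently of $N$ and $m$.
\end{proof}

\subsection{Growing numbers of leaves}\label{sec:growing}

The main proof is now complete. A closer count of $k$ gives bounds that are uniform in $L$. From here on, implied constants depend only on $c$, $|\Sigma|$ and the size of $w_\Omega$. Call a state \emph{resting} if it is the start state or the target of an arc that reads a symbol of $\Sigma\cup\{\#\}$.

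\begin{proposition}\label{prop:uniform}
If each binary potential of a star-shaped or perfect binary triangular SFG has at most $r\le c$ resting states, then $Z$ can be computed in time $L^{O(1)}\,r^{3|\edgeset|}\,mN^{L-1}$.
\end{proposition}

\begin{proof}
By (\ref{eq:time}), it suffices to show that $k\le L^{O(1)}r^{|\edgeset|}$. A potential with an empty buffer is in a resting state, since its latest move, if any, emptied the buffer. So there are $O(r^{|\edgeset|})$ final configurations at each position.

Now take a walk from the initial configuration to a non-final one. Let $u_0,\dots,u_d$ be the chain of potentials from $w_\Omega$ down to the active one, so that $d\le2+\log_2L$. The potentials listed after $u_d$ have empty buffers. Any other potential off the chain lies in the subtree of an earlier sibling $y$ of some $u_i$.

Just before the latest move of $u_{i-1}$, all buffers below $u_{i-1}$ were empty. Ever since that move, the subtree of $u_i$ has contained a nonempty buffer, because it contains one now and, once emptied, it could only be refilled by $u_{i-1}$. So nothing in the subtree of $y$ has moved since then. Its potentials are all in resting states, $y$ holds the symbol last written by $u_{i-1}$, and its other buffers are empty.

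The configuration is therefore determined by its position, the choice of $u_d$, the state, buffer and last written symbol (if any) of each $u_i$, and a resting state for each binary potential off the chain. This leaves at most $|\potentials|\,2^{O(d+1)}r^{|\edgeset|}\le L^{O(1)}r^{|\edgeset|}$ possibilities at each position.
\end{proof}

\begin{corollary}\label{cor:tkf}
On a star or perfect binary tree, the TKF91 likelihood of $L$ sequences of length less than $N$ can be computed in time $L^{O(1)}N^L$. This is $O((2N)^L)$ uniformly in $L$ and $N$.
\end{corollary}

\begin{proof}
We recall the law of a TKF91 branch \cite{TKF}, in terms of the probabilities $\alpha,\beta,\gamma$, substitution matrix $P$ and stationary distribution $\pi$ used in \cite{BC}. Each letter $a$ is replaced independently by a string. That string is empty with probability $(1-\alpha)(1-\gamma)$. For $j\ge0$, it is $b_0b_1\cdots b_j$ with probability $g(a,b_0)\prod_{i=1}^j(\beta\pi_{b_i})$, where
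\[
g(a,b)=(1-\beta)\big(\alpha P(a,b)+(1-\alpha)\gamma\pi_b\big).
\]
Independently, the immortal link adds a prefix $b_1\cdots b_j$ with probability $(1-\beta)\prod_{i=1}^j(\beta\pi_{b_i})$.

Reverse all strings. The root law, which has geometric length and independent letters, is unchanged. The branch law is now given by the following machine, where $1$ is the start state, $i\in\{1,2\}$ and $a,b\in\Sigma$:
\[
\begin{array}{c|cccc}
\text{arc} & i\to2 & i\to1 & 1\to1 & i\to1\\ \hline
\text{label} & (\epsilon,b) & (a,b) & (a,\epsilon) & (\#,\#)\\
\text{weight} & \beta\pi_b & g(a,b) & (1-\alpha)(1-\gamma) & 1-\beta
\end{array}
\]
Indeed, between consecutive visits to state $1$, the machine reads exactly one symbol and writes its reversed replacement (the reversed prefix, in the case of $\#$) with the probability above. The only resting state is $1$, so Proposition~\ref{prop:uniform} applies with $c=2$, $r=1$ and $m=N$.
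\end{proof}

\subsection{The conventions behind the bound}\label{sec:conventions}

We finish by comparing our hypotheses with those of \cite[Proposition~7]{BC}. Nothing above depends on these remarks.

\begin{description}
\item[Sparsity:] The proof in \cite{BC} counts $cN$ nonzero entries in each $cN\times cN$ matrix, which presupposes sparse leaves. Without this the statement is false. Take $L=1$, a one-letter alphabet, a root potential equal to one, an edge that copies its input, and a leaf with all $\binom N2$ forward arcs. Then $Z$ depends on all their weights and cannot be computed in time $O(N)$. Proposition~\ref{prop:main} covers dense leaves through the parameter $m$.

\item[The hidden constant:] For the TKF91 example of \cite{BC} on a star, the matrix $A$ in that proof is a tensor product of $L$ matrices with $2N+2(N-1)$ nonzero entries each. It therefore has $(4N-2)^L$ nonzero entries, and counting them as $O((2N)^L)$ hides a factor exponential in $L$. Corollary~\ref{cor:tkf} has no such factor.

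\item[Binary trees as $L$ grows:] Suppose the normalizer could always be computed in time $(cN)^L$ times a polynomial in $L$, $|\Sigma|$ and the size of $w_\Omega$. Then CNF satisfiability on $n=2L-2$ variables could be decided in $2^{n/2}$ operations, up to polynomial factors, instead of the $2^n$ of exhaustive search. The reduction is in the style of \cite{Wehar}.

Let $\Sigma$ consist of the literals and a symbol $\diamond$. The root writes the strings $\diamond\,\ell_1\cdots\ell_t\,\diamond$ in which $\ell_j$ is a literal of the $j$th clause. Assign one variable $y$ to each of the $2L-2$ edges. The machine of that edge copies its input, and has start state $1$, stop state $2$, and an arc $1\to2$ on $\diamond$. It has loops on all letters at both states, except on $y$ at state $1$ and on $\neg y$ at state $2$. It thus accepts a root string unless both $y$ and $\neg y$ occur in it. Each leaf has one state and accepts every string. Now $c=2$, $N=1$, and $Z>0$ exactly when the formula is satisfiable.

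\item[Stars as $L$ grows:] The proof in \cite{BC} relies on its Lemma~11, by which the product of an edge machine with a triangular epsilon-free leaf machine is triangular. This fails if the edge has arcs $1\to2$ and $2\to1$ labelled $(a,\epsilon)$, since that cycle survives in the product.

If we \emph{assume} that the leaves are epsilon-free and that these $L$ products are triangular, our construction takes time $L^{O(1)}(cN)^L$ for $m=O(N)$. To see this, note that a move in which an edge writes a letter is followed at once by a move in which its leaf reads it. A cycle of $G$ therefore projects to a closed walk in each product, and the states along that walk are constant. Within a component of $G$, only the buffers and the root state can then vary. The proof of Proposition~\ref{prop:uniform} gives $h\le L^{O(1)}$ and $k\le L^{O(1)}c^L$, and (\ref{eq:time}) applies. Without the assumption, our uniform bound on stars is $L^{O(1)}(c^3N)^L$, and we do not know whether $c^3$ can be replaced by $c$.
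\end{description}

\section{Discussion}\label{sec:discussion}

The two assumptions of the problem play separate roles in this proof. The tree structure gives each buffer a single writer that precedes it in the order, which is all that Lemma~\ref{lem:runs} needs. Triangularity is used once, to confine the cycles of $G$ to a single position. These cycles account for the ancestral letters that leave no observed descendant, and Lemma~\ref{lem:walks} sums them exactly, returning $\infty$ if the normalizer diverges.

The polynomial in Corollary~\ref{cor:tkf} has not been optimized, and on binary trees its degree depends on the alphabet. We therefore do not expect the construction, as it stands, to outperform \cite{Lunter} on the small trees where exact inference is practical. It does show that on these two topologies the work per position need not be exponential in the number of taxa.

\end{document}
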